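\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Notation}{Notation}
\newtheorem{Procedure}{Procedure}

\newcommand{\Q}{\mathscr{Q}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the error bound for balanced truncation of
linear switched systems with common grammians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the error bound of Petreczky,
Wisniewski and Leth for balanced truncation of linear switched systems.
The bound applies to systems with zero initial state whose modes have
common positive definite controllability and observability grammians.
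It states that, under arbitrary switching, the $L_2$ or $l_2$ gain of
the error is at most twice the sum of the discarded singular values.
We observe that two consecutive truncations arise together from two
copies of the original system by one projection, and that this
projection is orthogonal with respect to the classical storage
function. This observation replaces the error equations, the estimates
of cross terms and the induction over balanced systems found in earlier
proofs. It covers continuous and discrete time at once.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is concerned with the error bound for balanced truncation of
linear switched systems (LSSs). We begin with an informal account of the
method. An LSS is described by the equations
\begin{equation}\label{eq:lss}
\Sigma:\left\{\begin{array}{rcl}
\delta x(t)&=&A_{q(t)}x(t)+B_{q(t)}u(t),\quad x(0)=0,\\
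y(t)&=&C_{q(t)}x(t),
\end{array}\right.
\end{equation}
where $x(t)\in\mathbb R^n$, $\delta$ is the derivative or the forward
shift, and the switching signal $q$ is an external input. Suppose that
the modes have a common controllability grammian and a common
observability grammian, both positive definite. In a suitable basis,
both are equal to $\Lambda=\diag(\sigma_1,\ldots,\sigma_n)$, with
$\sigma_1\ge\cdots\ge\sigma_n>0$. Keeping the first $r$ coordinates in
this basis yields a reduced system $\hat\Sigma$. The main theorem of
\cite{PWL}, Theorem~6 there, states that the input-output maps of the
two systems satisfy
\begin{equation}\label{eq:intro}
\|Y^{\Sigma}-Y^{\hat\Sigma}\|_{\mathcal L_2}\le
2(\sigma_{r+1}+\cdots+\sigma_n).
\end{equation}

\medskip
\noindent\textbf{Problem formulation}\\
The shortest proofs of \eqref{eq:intro} and its variants known to us
work in the time domain \cite{PWL,Redmann,Borja,Gosea}. They consist of
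the following steps.
\begin{enumerate}
\item The grammian inequalities are rewritten as energy inequalities.
\item For $r=n-1$, the matrices are partitioned, and equations are
derived for the sum and the difference of the full and reduced states.
Both equations contain a residual $A_{q,21}\hat x+B_{q,2}u$.
\item The cross terms which the residual adds to the two energies are
computed and shown to offset each other. The computations in continuous
and discrete time are different.
\item The one-step bound is iterated. For this, one has to show that the
reduced system is again balanced, once more in each time domain.
\end{enumerate}
Our aim is a proof which does without Steps 2--4.

\medskip
\noindent\textbf{Contribution of the paper}\\
We keep Step 1 and replace the other three by one observation. Feed the
same input to two copies of the balanced system, with states $a$ and
$b$, and subtract the outputs. By Step 1, for every $\sigma>0$ and at
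every pair of states, this doubled system satisfies the dissipation
inequality for the gain $2\sigma$, with the storage function
\begin{equation}\label{eq:V}
V_\sigma(a,b)=(a-b)^T\Lambda(a-b)+\sigma^2(a+b)^T\Lambda^{-1}(a+b).
\end{equation}
Now truncate the first copy to $k$ states and the second to $k-1$
states. \emph{For $\sigma=\sigma_k$, this truncation is an orthogonal
projection with respect to $V_\sigma$.} An orthogonal projection
preserves a dissipation inequality. Hence the truncations of orders $k$
and $k-1$ differ by at most $2\sigma_k$, and \eqref{eq:intro} follows
from the triangle inequality.

The hypotheses are those of \cite{PWL}. In particular, the grammian
inequalities need not be strict, and we assume neither asymptotic
stability, nor minimality, nor $\sigma_r>\sigma_{r+1}$. The proof quotes
no result from \cite{PWL} or from the rest of the model reduction
literature.

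\medskip
\noindent\textbf{Related work}\\
Balanced truncation is due to Moore \cite{Moore}, and the error bound
for time-invariant systems to Enns \cite{Enns} and Glover \cite{Glover}.
The method was extended to parameter varying systems in \cite{Wood} and
to switched systems in \cite{Shaker}.

The ingredients of our proof are known. The use of the sum and the
difference of the states, as in \eqref{eq:V}, goes back at least to
Willems \cite{Willems} and to Sandberg and Rantzer \cite{Sandberg}.
Functions of the form \eqref{eq:V}, with the reduced state padded by
zeros, appear in \cite{Kotsalis,Borja,Gosea}. Energy functions of two
trajectories of one system underlie the incremental balancing of
\cite{Besselink}. It is also a familiar principle that projection in an
energy inner product preserves passivity or stability
\cite{PRIMA,Rowley}. What we have not found in the literature is that
the error bound is itself an instance of this principle, applied to the
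doubled system. A detailed comparison is given in \S\ref{sect:rel}.

\medskip
\noindent\textbf{Outline:}
In \S\ref{sect:sys}, we define LSSs and their input-output maps. In
\S\ref{sect:gram}, we recall grammians and their energy inequalities,
which are verified in \ref{app}. In \S\ref{sect:red}, we state the
reduction procedure and prove the error bound. In \S\ref{sect:rel}, we
compare the proof with earlier ones.

\medskip
\noindent\textbf{Notation:}
We write $|x|$ for the Euclidean norm of a vector, and $\|f\|_2$ for the
$L_2$ norm (continuous time) or the $l_2$ norm (discrete time) of a
signal. In discrete time, $\int_0^t f$ stands for
$\sum_{s=0}^{t-1}f(s)$. Inequalities between symmetric matrices refer to
definiteness, and $I_k$ is the $k\times k$ identity matrix. Numbered
statements of other papers are quoted from their arXiv versions.

\section{Linear switched systems}\label{sect:sys}

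We use the setting of \cite{PWL}.

\begin{Definition}[Linear switched systems]
An \emph{LSS} $\Sigma$ of dimension $n$ consists of a finite set $Q$ of
modes and of matrices $A_q\in\mathbb R^{n\times n}$,
$B_q\in\mathbb R^{n\times m}$, $C_q\in\mathbb R^{p\times n}$, $q\in Q$.
\end{Definition}

In continuous time, $t$ ranges over $[0,\infty)$ and $\delta x=\dot x$.
Inputs $u$ belong to $L_2$, switching signals $q$ are piecewise constant
with values in $Q$, and states are locally absolutely continuous.
Relations which involve $\delta$ hold almost everywhere. In discrete
time, $t=0,1,2,\ldots$ and $\delta x(t)=x(t+1)$. Inputs belong to $l_2$,
and any sequence in $Q$ is a switching signal.

\begin{Definition}[Input-output map]
The \emph{input-output map} $Y^\Sigma$ sends a pair $(u,q)$ to the
output $y$ of the unique solution of \eqref{eq:lss}.
\end{Definition}

\section{Grammians and $\mathcal L_2$ norms}\label{sect:gram}

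In this section, we define grammians and the norm in which the error is
measured. We then express the grammian inequalities in terms of energy.

\begin{Definition}[Grammians]
A matrix $\Q>0$ is an \emph{observability grammian} of $\Sigma$ if, for
all $q\in Q$,
\begin{equation}\label{eq:obs}
\begin{cases}
A_q^T\Q+\Q A_q+C_q^TC_q\le0&\text{(cont.)}\\
A_q^T\Q A_q-\Q+C_q^TC_q\le0&\text{(disc.)}
\end{cases}
\end{equation}
A matrix $\CP>0$ is a \emph{controllability grammian} of $\Sigma$ if,
for all $q\in Q$,
\begin{equation}\label{eq:con}
\begin{cases}
A_q\CP+\CP A_q^T+B_qB_q^T\le0&\text{(cont.)}\\
A_q\CP A_q^T-\CP+B_qB_q^T\le0&\text{(disc.)}
\end{cases}
\end{equation}
\end{Definition}

\begin{Definition}[$\mathcal L_2$ norm]
Let $F$ map pairs $(u,q)$ to output signals. Then
$\|F\|_{\mathcal L_2}$ is the infimum of those $\gamma>0$ for which
$\|F(u,q)\|_2\le\gamma\|u\|_2$ holds for every input $u$ and every
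switching signal $q$. It is $+\infty$ if there is no such $\gamma$.
\end{Definition}

\begin{Notation}
For a symmetric matrix $W$ and vectors $z,v$, put
\[
\Delta_W(z,v)=\begin{cases}
2z^TWv&\text{(cont.)}\\
v^TWv-z^TWz&\text{(disc.)}
\end{cases}
\]
\end{Notation}

Thus $\Delta_W(z,\delta z)$ is the derivative, or the increment, of
$z^TWz$ along a trajectory $z$. In particular, if $W\ge0$ and $z(0)=0$,
then
\begin{equation}\label{eq:int}
\int_0^t\Delta_W(z,\delta z)=z(t)^TWz(t)\ge0.
\end{equation}
The next lemma is standard, see for example \cite{Boyd}.

\begin{Lemma}\label{lem:energy}
Let $\Q$ be an observability grammian and $\CP$ a controllability
grammian of $\Sigma$. For all $q\in Q$, $x\in\mathbb R^n$ and
$u\in\mathbb R^m$,
\[
\Delta_{\Q}(x,A_qx)\le-|C_qx|^2,\qquad
\Delta_{\CP^{-1}}(x,A_qx+B_qu)\le|u|^2.
\]
\end{Lemma}

The proof, by completion of squares, is given in \ref{app}.

\section{Model reduction for linear switched systems}\label{sect:red}

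In this section, we recall \cite[Procedure~4]{PWL} and prove its error
bound.

\begin{Procedure}[Balanced truncation]\label{proc}
Let $\Sigma$ be an LSS with a controllability grammian $\CP>0$ and an
observability grammian $\Q>0$.
\begin{enumerate}
\item Write $\CP=UU^T$ with $U$ square, and $U^T\Q U=K\Lambda^2K^T$ with
$K$ orthogonal and $\Lambda=\diag(\sigma_1,\ldots,\sigma_n)$,
$\sigma_1\ge\cdots\ge\sigma_n>0$. The numbers $\sigma_i$ are the
\emph{singular values}.
\item Put $S=\Lambda^{1/2}K^TU^{-1}$, and let $\Sigma_{\mathrm{bal}}$ be
the LSS with the matrices $\bar A_q=SA_qS^{-1}$, $\bar B_q=SB_q$,
$\bar C_q=C_qS^{-1}$.
\item Choose $r<n$. Return the LSS $\hat\Sigma$ whose matrices are the
upper left $r\times r$ block of $\bar A_q$, the first $r$ rows of
$\bar B_q$ and the first $r$ columns of $\bar C_q$.
\end{enumerate}
\end{Procedure}

The system $\Sigma_{\mathrm{bal}}$ is $\Sigma$ in the coordinates $Sx$,
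so it has the same input-output map. Since
$S\CP S^T=S^{-T}\Q S^{-1}=\Lambda$, the matrix $\Lambda$ is both a
controllability and an observability grammian of
$\Sigma_{\mathrm{bal}}$.

We will need the following fact about projections.

\begin{Lemma}\label{lem:proj}
Let $W\ge0$, and let $\Pi=\Pi^T=\Pi^2$ commute with $W$. If $\Pi z=z$,
then $\Delta_W(z,\Pi v)\le\Delta_W(z,v)$ for every vector $v$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
In continuous time, $z^TW\Pi v=(\Pi z)^TWv=z^TWv$. In discrete time, the
claim follows from $W-\Pi W\Pi=(I-\Pi)W(I-\Pi)\ge0$.
\end{proof}

\begin{Theorem}[Error bound]\label{thm}
Let $\Sigma$ be a continuous- or discrete-time LSS with grammians
$\CP>0$ and $\Q>0$, and let $\hat\Sigma$ be obtained from them by
Procedure~\ref{proc}. Then
\begin{equation}\label{eq:bound}
\|Y^\Sigma-Y^{\hat\Sigma}\|_{\mathcal L_2}\le2\sum_{k=r+1}^n\sigma_k.
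\end{equation}
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm}]
Fix an input $u$ and a switching signal $q$, and write $A,B,C$ for
$\bar A_{q(t)},\bar B_{q(t)},\bar C_{q(t)}$. For $r\le k\le n$, let
$E_k=\diag(I_k,0)\in\mathbb R^{n\times n}$, and define the
$\mathbb R^n$-valued signals $x_k,v_k$ and the output $y_k$ by
\[
\delta x_k=E_kv_k,\qquad v_k=Ax_k+Bu,\qquad x_k(0)=0,\qquad y_k=Cx_k.
\]
Then $E_kx_k=x_k$, so $x_k$ is the state of the truncation of order $k$,
padded with zeros. In particular, $y_n=Y^\Sigma(u,q)$ and
$y_r=Y^{\hat\Sigma}(u,q)$.

Fix $k$ with $r<k\le n$, and put
\[
W=\begin{bmatrix}
\sigma_k^2\Lambda^{-1}+\Lambda&\sigma_k^2\Lambda^{-1}-\Lambda\\
\sigma_k^2\Lambda^{-1}-\Lambda&\sigma_k^2\Lambda^{-1}+\Lambda
\end{bmatrix},\qquad
\Pi=\begin{bmatrix}E_k&0\\0&E_{k-1}\end{bmatrix}.
\]
Here $W$ is the matrix of the quadratic form \eqref{eq:V} with
$\sigma=\sigma_k$, so $W\ge0$. All blocks of $W$ and $\Pi$ are diagonal.
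The matrices $E_k$ and $E_{k-1}$ differ only in the $k$th diagonal
entry, and this entry of $\sigma_k^2\Lambda^{-1}-\Lambda$ is zero. Hence
$\Pi W=W\Pi$.

The stacked vectors $z=(x_k,x_{k-1})$ and $v=(v_k,v_{k-1})$ satisfy
$\Pi z=z$ and $\delta z=\Pi v$. Using in turn Lemma~\ref{lem:proj},
formula \eqref{eq:V} and Lemma~\ref{lem:energy}, we obtain
\begin{align*}
\Delta_W(z,\delta z)&\le\Delta_W(z,v)\\
&=\Delta_\Lambda\big(x_k-x_{k-1},\,A(x_k-x_{k-1})\big)\\
&\qquad+\sigma_k^2\,\Delta_{\Lambda^{-1}}
\big(x_k+x_{k-1},\,A(x_k+x_{k-1})+2Bu\big)\\
&\le-|y_k-y_{k-1}|^2+4\sigma_k^2|u|^2.
\end{align*}
By \eqref{eq:int}, it follows that
$\int_0^t|y_k-y_{k-1}|^2\le4\sigma_k^2\int_0^t|u|^2$ for all $t$, and so
$\|y_k-y_{k-1}\|_2\le2\sigma_k\|u\|_2$. Since
$y_n-y_r=\sum_{k=r+1}^n(y_k-y_{k-1})$, the triangle inequality gives
\eqref{eq:bound}.
\end{proof}

\begin{Remark}[Repeated singular values]
If $r\le j<k$ and $\sigma_{j+1}=\cdots=\sigma_k$, then $\diag(E_k,E_j)$
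also commutes with $W$. The same proof, with $j$ in place of $k-1$,
gives $\|y_k-y_j\|_2\le2\sigma_k\|u\|_2$. Hence, as for time-invariant
systems, each distinct value among $\sigma_{r+1},\ldots,\sigma_n$ needs
to be counted only once in \eqref{eq:bound}.
\end{Remark}

\section{Relationship with other work}\label{sect:rel}

The proof in \cite{PWL} rests on five lemmas of that paper. Lemma~16
there uses Schur complements to obtain the energy inequalities, and it
corresponds to our Lemma~\ref{lem:energy}. Lemmas~13, 17 and 18 give the
one-step bound, and Lemma~12 shows that the reduced system is balanced.
Here these last four are replaced by Lemma~\ref{lem:proj} and the
identity $\Pi W=W\Pi$.

For continuous-time, time-invariant systems, short versions of the same
scheme are contained in \cite[Lemma~2.1 and Theorem~2.2]{Redmann} and in
\cite[\S3.1]{Borja}. The latter is close to our proof, since it uses
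\eqref{eq:V} and a second copy of the system. There the copy receives an
additional input, which is chosen to cancel its last state equation. The
resulting cross terms are then evaluated, and the one-step bound is
iterated. Our proof differs from this scheme in two respects.

\begin{itemize}
\item \emph{The residual is never computed.} In our notation, it is
$v-\Pi v$. All that matters is that it is $W$-orthogonal to the range of
$\Pi$, and this does not depend on $A_q$, $B_q$, $C_q$ or on the time
domain. In continuous time, the classical cancellation of cross terms is
the identity $z^TW(v-\Pi v)=0$ written in coordinates. In discrete time,
the longer estimates of \cite[Lemmas~17 and 18]{PWL} are replaced by
Pythagoras' theorem.
\item \emph{No reduced system has to be balanced.} The projection $\Pi$
truncates both copies at once. Each pair of consecutive truncations is
therefore treated directly from the grammian inequalities of the
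original system, and the estimate for one value of $k$ does not use any
other.
\end{itemize}

The first point also shortens arguments beyond switched systems. For
linear hybrid systems, \cite[Lemma~8]{Gosea} states that the storage
function does not increase at a reset, and this is proved there by
distinguishing cases and expanding cross terms. Let $\Lambda_-$ and
$\Lambda_+$ be the balanced grammians before and after the reset, and
let $V_\sigma^-$ and $V_\sigma^+$ be the corresponding functions
\eqref{eq:V}. In that setting, the reset matrix $M$ satisfies
$M^T\Lambda_+M\le\Lambda_-$ and $M^T\Lambda_+^{-1}M\le\Lambda_-^{-1}$.
The pair $(a,b)$ of full and padded reduced states jumps to $(Ma,EMb)$,
where $E$ either is the identity or sets to zero a coordinate with
singular value $\sigma$. As in the proof of Theorem~\ref{thm},
$\diag(I,E)$ commutes with the matrix of $V_\sigma^+$. The statement
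therefore follows from
\[
V_\sigma^+(Ma,EMb)\le V_\sigma^+(Ma,Mb)\le V_\sigma^-(a,b).
\]

\appendix

\section{Technical proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
We drop the index $q$. The first inequality is \eqref{eq:obs} evaluated
at $x$. For the second, put $v=Ax+Bu$.

\textbf{Continuous time.} With $w=\CP^{-1}x$,
\[
\Delta_{\CP^{-1}}(x,v)=w^T(A\CP+\CP A^T)w+2w^TBu.
\]

\textbf{Discrete time.} With $w=\CP^{-1}v$, we have
$v^T\CP^{-1}v=2w^Tv-w^T\CP w$. Moreover,
$2w^TAx-x^T\CP^{-1}x\le w^TA\CP A^Tw$, because the two sides differ by
$|\CP^{-1/2}x-\CP^{1/2}A^Tw|^2$. Hence
\[
\Delta_{\CP^{-1}}(x,v)\le w^T(A\CP A^T-\CP)w+2w^TBu.
\]

In both cases, \eqref{eq:con} bounds the right-hand side by
\[
-|B^Tw|^2+2w^TBu=|u|^2-|u-B^Tw|^2\le|u|^2.\qedhere
\]
\end{proof}

\end{document}
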